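# A SHORT PROOF OF EIGENVALUE CLUSTERING FOR THE τ PRECONDITIONERS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** In this paper we give a short, self-contained proof of Serra's clustering theorem for symmetric Toeplitz matrices $A_n(f)$ generated by a real, even, $2\pi$-periodic function $f$. The theorem concerns the *optimal* τ approximation when $f$ is continuous, and the *natural* one when $f$ is in the Dini–Lipschitz class. We treat both at once by means of a moving average of the generating function and one estimate in the Frobenius norm. Jackson's theorem, the sine transform, rank counts and the minimax principle are not used. In the optimal case we find that, for every $n$ and every $\delta>0$, at most $1/(4\delta^2)$ eigenvalues of the error matrix exceed $3\omega(f,\delta)$ in absolute value, where $\omega$ is the modulus of continuity.

## 1. INTRODUCTION

In this paper we study how well a symmetric Toeplitz matrix is approximated in the τ algebra. Let $C$ be the space of real, even, continuous, $2\pi$-periodic functions. For $f\in C$ we set

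$$
(1)\qquad [A_n(f)]_{j,k}=a_{j-k}(f),\quad 1\le j,k\le n,\qquad a_m(f)=\frac1{2\pi}\int_{-\pi}^{\pi}f(t)\cos (mt)\,dt .
$$

Bini and Di Benedetto [2] introduced two preconditioners for $A_n(f)$, the *natural* and the *optimal* τ matrices; the second was also studied by Chan, Ng and Wong [3]. The main result of Serra [10, Theorem 2.1] says that the error of these approximations has only a bounded number of eigenvalues outside any fixed neighborhood of zero. The function $f$ must be Dini–Lipschitz in the natural case, and only continuous in the optimal case. For positive $f$, this is the property behind the superlinear convergence of the preconditioned conjugate gradient method.

The proof in [10] follows Chan and Yeung [5] and, further back, Chan and Strang [4]: one approximates $f$ by a polynomial and splits the error into a matrix of small norm and a matrix of low rank. The optimal case is also covered by the Korovkin theory of [11, 6], which passes from test functions to polynomials and then to continuous functions; see [9] and [7, Section 3] for later accounts. These are the arguments closest to ours.

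We keep the idea of splitting $f$, but we leave out the polynomial approximation. In the Frobenius norm, the natural error is bounded by the derivative of the generating function, independently of $n$. The optimal error is no larger, by definition. Hence it is enough to smooth $f$ once, by a moving average, and a single count settles both cases.

The ingredients are known. The moving average is Steklov's, the use of the Frobenius norm to count outliers is due to Tyrtyshnikov [12], and the spectral inclusions in Lemma 2.1 are standard [8, 1, 6]. What we contribute is the shorter route and the explicit bound of Lemma 2.2. We prove every step, assuming only the spectral theorem and elementary facts on Fourier series: Bessel's inequality, the Dirichlet kernel, and convergence for continuously differentiable functions.

The paper is organized as follows. Section 2 contains the whole proof and its consequence for the preconditioned matrices. In Section 3 we shorten the rank argument used in [10] for generating functions with zeros. In Section 4 we compare the proofs.

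## 2. THE τ PRECONDITIONERS

Let $T$ be the $n\times n$ matrix with ones next to the main diagonal and zeros elsewhere. The τ algebra consists of the real polynomials in $T$. For $u\in C$, put $b_m=a_m(u)$ if $2\le m<n$, and $b_m=0$ if $m\ge n$. The *natural* approximation is

$$
(2)\qquad \tau(A_n(u))=A_n(u)-\mathrm{HC}(u),\qquad [\mathrm{HC}(u)]_{j,k}=b_{j+k}+b_{2n+2-j-k}.
$$

The *optimal* approximation $\tau_{\rm opt}(A_n(u))$ is the matrix of τ nearest to $A_n(u)$ in the Frobenius norm, that is, the orthogonal projection of $A_n(u)$ on τ.

We write $B_n(u)$ for either approximation and $E_n(u)=A_n(u)-B_n(u)$ for its error. Both matrices are symmetric and linear in $u$. We also set

$$
s_n(u)(t)=\sum_{|m|<n}a_m(u)e^{\mathbf imt},\qquad \omega(u,\delta)=\max_{|x-y|\le\delta}|u(x)-u(y)|.
$$

If $u$ is continuously differentiable, Bessel's inequality for $u'$ gives

$$
(3)\qquad \sum_{m\in\mathbf Z}m^2a_m(u)^2\le\|u'\|_\infty^2 .
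$$

**Lemma 2.1.** *Let $u\in C$. In the natural case, suppose also that $u$ is a cosine polynomial of degree less than $n$.*

1. *The eigenvalues of $A_n(u)$ and of $B_n(u)$ lie in $[\min u,\max u]$. Hence $\|E_n(u)\|_2\le2\|u\|_\infty$.*
2. *If $u$ is continuously differentiable, then $\|E_n(u)\|_F\le\frac12\|u'\|_\infty$.*

*Proof.* For $A_n(u)$, part 1 follows from $\mathbf x^TA_n(u)\mathbf x=\frac1{2\pi}\int_{-\pi}^{\pi} u(t)\,|\sum_jx_je^{\mathbf ijt}|^2dt$.

For the natural matrix, extend $(x_1,\dots,x_n)$ to an odd sequence of period $2n+2$, so that $x_0=x_{n+1}=0$ and $x_{-k}=x_{2n+2-k}=-x_k$. If $S$ is the shift, then $T$ acts as $S+S^{-1}$, and (2) says that $\tau(A_n(u))$ acts as $\sum_{|m|<n}a_m(u)S^m$. Therefore, for every $u\in C$, we have $\tau(A_n(u))=P(T)\in\tau$, where $P$ is the polynomial with $P(2\cos t)=s_n(u)(t)$. Since $\|T\|_2\le2$, the eigenvalues of $P(T)$ are values of $s_n(u)$, which equals $u$ under our hypothesis.

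For the optimal matrix $B$, let $Q$ be the spectral projection belonging to an eigenvalue $\lambda$. It is a polynomial in $B$, so it lies in τ and is orthogonal to $A_n(u)-B$. Thus $\lambda\operatorname{tr}Q=\operatorname{tr}(QA_n(u))$, and $\lambda$ is an average of Rayleigh quotients of $A_n(u)$.

For part 2, each $b_m$ with $2\le m<n$ fills $2(m-1)$ entries of $\mathrm{HC}(u)$, and the other entries vanish. Since $m-1\le m^2/4$, inequality (3) yields

$$
\|\mathrm{HC}(u)\|_F^2=2\sum_{m=2}^{n-1}(m-1)a_m(u)^2\le\tfrac14\|u'\|_\infty^2 .
$$

This is the natural error. The optimal error is no larger, because $\tau(A_n(u))\in\tau$. $\square$

Now we introduce the moving average $u_\delta(x)=\frac1\delta\int_{x-\delta/2}^{x+\delta/2}u(t)\,dt$. It maps $C$ into $C$, and it maps a cosine polynomial to one of no higher degree. Its derivative is $\big(u(x+\frac\delta2)-u(x-\frac\delta2)\big)/\delta$. Consequently,

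$$
(4)\qquad \|u-u_\delta\|_\infty\le\omega(u,\delta),\qquad \|u_\delta'\|_\infty\le\omega(u,\delta)/\delta .
$$

The next lemma is the central step.

**Lemma 2.2.** *Let $f\in C$, $n\ge1$ and $\delta>0$. Put $g=f$ in the optimal case and $g=s_n(f)$ in the natural case. Then at most $1/(4\delta^2)$ eigenvalues of $E_n(f)$ exceed $3\omega(g,\delta)$ in absolute value.*

*Proof.* Write $\omega=\omega(g,\delta)$. Since $A_n(f)=A_n(g)$, Lemma 2.1 and (4) give

$$
(5)\qquad E_n(f)=E_n(g-g_\delta)+E_n(g_\delta),\qquad \|E_n(g-g_\delta)\|_2\le2\omega,\qquad \|E_n(g_\delta)\|_F\le\frac{\omega}{2\delta}.
$$

Suppose that $\mathbf v_1,\dots,\mathbf v_r$, with $r\ge1$, are orthonormal eigenvectors of $E_n(f)$ whose eigenvalues exceed $3\omega$ in absolute value. By the triangle inequality, $\|E_n(g_\delta)\mathbf v_i\|_2>\omega$ for each $i$. Hence

$$
r\omega^2<\sum_{i=1}^r\|E_n(g_\delta)\mathbf v_i\|_2^2\le\|E_n(g_\delta)\|_F^2\le\frac{\omega^2}{4\delta^2},
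$$

which forces $\omega>0$ and $r<1/(4\delta^2)$. $\square$

This already settles the optimal case. In the natural case we still have to replace $s_n(f)$ by $f$.

**Definition 2.1.** The Dini–Lipschitz class $C_*$ is the set of $f\in C$ such that $\omega(f,\delta)\log\delta\to0$ as $\delta\to0$.

The following is the classical Dini–Lipschitz test [13]. We include a proof, since the same moving average provides one.

**Lemma 2.3.** *If $f\in C_*$, then $\|f-s_n(f)\|_\infty\to0$.*

*Proof.* The kernel $\sin((n-\frac12)t)/\sin(t/2)$ of $s_n$ is bounded in absolute value by $\min(2n,\pi/|t|)$ on $[-\pi,\pi]$. Integration gives $\|s_n(u)\|_\infty\le(1+\log2n)\|u\|_\infty$ for all $u\in C$.

Take $\delta=n^{-1/2}$ and $\omega=\omega(f,\delta)$. By the Cauchy–Schwarz inequality, (3) and (4),

$$
\|f_\delta-s_n(f_\delta)\|_\infty\le\sum_{|m|\ge n}|a_m(f_\delta)|\le\Big(\sum_{|m|\ge n}m^{-2}\Big)^{1/2}\frac\omega\delta\le2\omega .
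$$

Since $f-s_n(f)=(f-f_\delta)-s_n(f-f_\delta)+(f_\delta-s_n(f_\delta))$, we obtain

$$
\|f-s_n(f)\|_\infty\le(4+\log 2n)\,\omega(f,n^{-1/2})\to0 . \qquad\square
$$

**Theorem 2.1** (Serra [10, Theorem 2.1]). *Let $f\in C_*$ and $\epsilon>0$. There are $N$ and $M$ such that, whenever $n>N$, at most $M$ eigenvalues of $A_n(f)-\tau(A_n(f))$ lie outside $(-\epsilon,\epsilon)$. For $A_n(f)-\tau_{\rm opt}(A_n(f))$ the conclusion holds for every $f\in C$ and every $n\ge1$.*

*Proof.* Choose $\delta$ with $\omega(f,\delta)<\epsilon/3$, and let $M=\lceil1/(4\delta^2)\rceil$. In the optimal case, apply Lemma 2.2. In the natural case, Lemma 2.3 gives

$$
\omega(s_n(f),\delta)\le\omega(f,\delta)+2\|f-s_n(f)\|_\infty<\epsilon/3
$$

for all large $n$, and Lemma 2.2 applies again. $\square$

The same count gives the result on the preconditioned matrices [10, Corollary 2.2].

**Corollary 2.1.** *Let $f$ be strictly positive, with $f\in C_*$ in the natural case and $f\in C$ in the optimal case. For every $\epsilon>0$ there are $N$ and $M$ such that, for $n>N$, the matrix $B_n(f)$ is positive definite and at most $M$ eigenvalues of $B_n(f)^{-1}A_n(f)-I$ exceed $\epsilon$ in absolute value.*

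*Proof.* Let $c=\frac12\min f$, and let $g$ be as in Lemma 2.2. For large $n$ we have $g\ge c$, by Lemma 2.3 in the natural case. Thus $B_n(f)=B_n(g)\ge cI$ by Lemma 2.1.

The matrix in question is similar to $WE_n(f)W$, where $W=B_n(f)^{-1/2}$. Multiplying the splitting (5) by $W$ on both sides multiplies the two bounds by at most $1/c$. The count of Lemma 2.2 then leaves at most $1/(4\delta^2)$ eigenvalues larger than $3\omega(g,\delta)/c$ in absolute value. We conclude as in Theorem 2.1, with $c\epsilon$ in place of $\epsilon$. $\square$

## 3. THE ILL-CONDITIONED CASE

When $f$ has finitely many zeros of even order, Serra factors $f=pq$, with $p$ a cosine polynomial and $q$ positive, and takes $\tau(A_n(p))\tau(A_n(q))$ as preconditioner. The decomposition in [10, Theorem 4.1] is obtained there from the Sherman–Morrison–Woodbury formula. It can also be read off row by row.

**Theorem 3.1.** *Let $f=pq$, where $q\in C$ and $p$ is a cosine polynomial of degree $d$. Suppose that $U=\tau(A_n(p))$ and $V=\tau(A_n(q))$ are nonsingular. Then*

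$$
(UV)^{-1}A_n(f)=V^{-1}A_n(q)+L,\qquad \operatorname{rank}L\le2d .
$$

*Proof.* Let $d<j\le n-d$. Row $j$ of $\mathrm{HC}(p)$ vanishes, and $a_{j-l}(p)=0$ unless $1\le l\le n$. Hence

$$
[UA_n(q)]_{j,k}=\sum_{l\in\mathbf Z}a_{j-l}(p)\,a_{l-k}(q)=a_{j-k}(f).
$$

So $A_n(f)-UA_n(q)$ has at most $2d$ nonzero rows. Multiply it on the left by $(UV)^{-1}$. $\square$

If $q$ is positive and belongs to $C_*$, the eigenvalues of $V^{-1}A_n(q)$ cluster at 1 by Corollary 2.1. At this point [10] mentions only positivity and continuity of $q$, but the corollary it invokes requires $q\in C_*$. We claim the cluster only under that assumption.

## 4. WHY IS THE PROOF SIMPLER?

The proof in [10] rests on the descriptions of the eigenvalues of the two preconditioners, the convergence of Fourier and Cesàro sums, Jackson's theorem, a rank count and the Courant–Fischer theorem. Of these we retain only the convergence of Fourier sums and three spectral inclusions, all proved above. No eigenvalue or entry of the optimal matrix is ever computed.

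The gain comes from measuring the smooth part in the Frobenius norm, which can only decrease when we pass from the natural to the optimal approximation. Rank does not behave in this way. For $f=2\cos2t$ and $n\ge3$, the natural error is $R=\mathbf e_1\mathbf e_1^T+\mathbf e_n\mathbf e_n^T$. The optimal error is $R$ minus its projection on τ, and that projection has the positive eigenvalues $\frac4{n+1}\sin^2\frac{j\pi}{n+1}$, $1\le j\le n$. The optimal error therefore has rank at least $n-2$. A proof by ranks thus needs a further asymptotic estimate in the optimal case, which [10] leaves to the analogy with [5].

The Korovkin theory [11, 6] covers many more algebras than we do. For the present theorem, however, it needs a check on test functions, an extension to polynomials and the Weierstrass theorem. It also relies on positivity of the approximation operator, which the natural one lacks. Here those three stages are replaced by the single splitting (5), valid for both preconditioners at every size $n$.

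There is a price in the constant. In the natural case the rank count of [10] gives $O(1/\delta)$ outliers for large $n$, while ours gives $O(1/\delta^2)$. This does not affect Theorem 2.1, which asks only for a bound independent of $n$.
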